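# Global Consistency of Model Selection in Weighted Likelihood Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihood policy search (WLPS) fits several policy models to one sample sequence, keeps the winner of an information criterion, and samples again from the winner. It has been unknown which model this loop selects. In this paper, we determine its long-run law on the logarithmic scale, as the discount factor $\beta$ tends to one and the sample size $n$ satisfies $n(1-\beta)=a\ln n$. Let the penalty be $c$ times that of the Bayesian information criterion. For $c>1$, the loop globally maximizes the regularized log expected reward minus $(c-1)/(4a)$ per parameter, over all candidate models and their parameters. For large $a$, it therefore finds a smallest model containing a globally optimal policy. No concavity of the expected reward is assumed, and we give the exact exponent of the number of iterations required. For $c<1$, no proper submodel is ever identified. Schwarz's constant is thus the threshold for consistent model selection in this loop.

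## 1 Introduction

Direct policy search (DPS) learns a policy within a parametric model, so its success depends on the choice of model. Ideally, models would be compared by the best expected reward that each can attain. This appears to require a separate nonconvex search, with separate samples, for every candidate.

Ueno, Hayashi, Washio and Kawahara [1] proposed a shortcut. Building on expectation-maximization policy search [2, 3], their WLPS algorithm compares all candidates on a single sample sequence, through an analogue of the Bayesian information criterion (BIC) [4]. Their theory describes one iteration, whereas their experiment asks whether repeated iterations find the order of the optimal policy. Classical consistency theory does not answer this question. Each data set is generated by the previous winner, so a redundant parameter, once admitted, becomes a true parameter of the next data set.

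In this paper, we show that the shortcut carries out the ideal comparison. Our contributions are the following.

1. We obtain the exact exponent of the long-run frequency of every model and every open set of parameters (Theorem 1). The result covers order selection, best-subset selection and hierarchical models.
2. We prove that the loop finds a smallest globally optimal model, with a sharp threshold for the number of iterations (Theorem 2 and Corollary 1).
3. We prove that every penalty constant smaller than that of BIC fails (Theorem 3). In regular problems with exogenous data, by contrast, every positive multiple of the BIC penalty is consistent [5].

Section 2 describes the setting. Section 3 establishes the long-run law, Section 4 applies it to model selection, and Section 5 discusses its scope. The supporting material contains the remaining proofs.

**Related Works** Štrupl et al. [6] proved global convergence of reward-weighted regression, and Brun and Sun [7] obtained convergence rates. Both treat exact updates of unrestricted policies, without model selection. Model selection has been studied for value functions [8], and for DPS through importance weighted cross-validation [9]. The random walk caused by refitting a fixed model to its own samples is studied in [10].

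The appearance of a Gibbs law within a fixed model has precedents in Wright's formula in population genetics [11] and in the analysis of stochastic natural gradients near a minimum [12]. Azizian et al. [13] derived long-run large deviations for stochastic gradient descent, whose preferred points need not be global optima. Our use of passages between critical points follows Freidlin and Wentzell [14], and our barriers and depths follow Hajek [15]. These results do not cover a process whose dimension is chosen from its own data. The changes of dimension are the main difficulty here, and they produce the constant $c-1$.

## 2 Preliminary: WLPS with model selection

Consider a Markov decision process with states $x$, actions $u$ and reward $r(x,u)$, on general measurable spaces. Policies belong to an exponential family,
$$\pi_\theta(u|x)=\pi_0(u|x)\exp\{\theta^\top f(x,u)-A(x,\theta)\},\qquad\theta\in\mathbb R^m,$$
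with score $\psi_\theta=f-\nabla A$. Let $P_\theta$ be the state transition kernel under $\pi_\theta$.

**Assumption 1.** *The reward takes values in a compact subinterval of $(0,\infty)$.*

**Assumption 2.** *Each $P_\theta$ has a stationary distribution $\mu_\theta$, and $\sup_{x,\theta}\|P_\theta^k(x,\cdot)-\mu_\theta\|_{\rm TV}$ decays geometrically in $k$.*

**Assumption 3.** *The Hessian $\nabla^2A(x,\theta)$ is uniformly bounded, and $F(\theta):=\int\nabla^2A(x,\theta)\mu_\theta(\mathrm dx)$ is positive definite for every $\theta$.*

Assumption 3 allows softmax policies and fixed-variance linear Gaussian policies with bounded, nondegenerate features. It makes the score uniformly sub-Gaussian, so $P_\theta$ is smooth in operator norm. The identity $\mu_{\theta'}=\mu_\theta\{I-(P_{\theta'}-P_\theta)\sum_{k\ge0}(P_\theta^k-\mu_\theta)\}^{-1}$ then shows that $F$ and the stationary expected reward $\eta$ are smooth. It also gives the policy gradient formula [16],
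$$\nabla\eta(\theta)=\sum_{k\ge1}\mathbb E_{x_1\sim\mu_\theta}\big[\psi_\theta(x_1,u_1)\{r(x_k,u_k)-\eta(\theta)\}\big].\tag{1}$$

A *model* is a set $S\subseteq\{1,\dots,m\}$, with parameter space $\Theta_S=\{\theta:\theta_k=0\text{ for }k\notin S\}$. Let $\mathcal M$ be the family of candidates. An index $k\in S$ is *removable* in $S$ if $S\setminus\{k\}\in\mathcal M$.

**Assumption 4.** *The family $\mathcal M$ contains the full model and is closed under intersection. If $S\subsetneq S'$ are candidates, some index in $S'\setminus S$ is removable in $S'$.*

Examples are nested models that add one feature at a time, all subsets, and hierarchical polynomial models. We write $S_0$ for the smallest candidate, and $S(\theta)$ for the smallest candidate whose parameter space contains $\theta$.

Let $R$ be a smooth convex regularizer with $R(\theta)/|\theta|\to\infty$. Put
$$J(\theta):=\ln\eta(\theta)-R(\theta),\qquad J_S^*:=\max_{\Theta_S}J.$$
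The regularizer keeps the parameter from escaping to infinity. If $R\ge0$ and $R$ vanishes on the set of maximizers of $\eta$, assumed nonempty, then $J$ and $\eta$ have the same maximizers.

**Assumption 5.** *The restriction of $J$ to each $\Theta_S$ has finitely many critical points.*

By Sard's theorem, this holds after almost every linear perturbation of $R$.

For a sample sequence of length $n$, let $Q_i^\beta=\sum_{k=i}^n\beta^{k-i}r(x_k,u_k)$. For $c>0$, define
$$L(\theta):=\frac{\sum_iQ_i^\beta\ln\pi_\theta(u_i|x_i)}{\sum_iQ_i^\beta}-(1-\beta)R(\theta),\qquad \mathcal{IC}_S:=n\max_{\Theta_S}L-\frac c2|S|\ln n.\tag{2}$$
The criterion in [1, Eq. (12)] depends on the unit of reward, so a scale has to be fixed. Apart from the regularizer, $\mathcal{IC}_S/c$ is that criterion with the weights rescaled to mean $1/c$. The value $c=1$ corresponds to BIC.

**Algorithm 1** (WLPS with model selection)**.** *Start from a fixed $S^0\in\mathcal M$ and $\theta^0\in\Theta_{S^0}$. For $t=0,1,\dots$:*

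1. *Run $\pi_{\theta^t}$ for $n$ steps from any initial state, which may depend on the past.*
2. *Let $S^{t+1}$ maximize $\mathcal{IC}_S$, and let $\theta^{t+1}$ maximize $L$ on $\Theta_{S^{t+1}}$.*

WLPS targets the average reward when $n\to\infty$ and $\beta\to1$ [1, Theorem 1]. We take these limits together. For a fixed $a>0$, set
$$N:=a\ln n,\qquad\varepsilon:=1-\beta=N/n.\tag{3}$$
Assumptions 1–5 and Eq. (3) are in force throughout.

## 3 Long-run behavior of WLPS

### 3.1 Overview of the long-run law

A *configuration* is a pair $z=(S,\theta)$ with $\theta\in\Theta_S$. Write $z^t=(S^t,\theta^t)$. For a run of $T=\lceil n^b\rceil$ iterations with $b>1$, let
$$\mathbb P_T(E):=\frac1T\sum_{t=1}^T\mathbb P(z^t\in E).$$

**Definition 1.** *The energy is*
$$U(S,\theta):=-2aJ(\theta)+\frac{c-1}2|S|-U_0,$$
*where $U_0$ makes its minimum over configurations zero. We identify a parameter $\theta$ with $(S(\theta),\theta)$, which defines $U(\theta)$. A configuration $(S,\theta)$ is critical if $\theta$ is a critical point of $J$ on $\Theta_S$. The finite set of critical configurations is denoted by $\Xi$.*

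Take a closed ball containing $\theta^0$ and the parameters of all critical configurations. Let $b_0-1$ be the maximum of $U(\{1,\dots,m\},\cdot)$ on this ball.

**Theorem 1.** *Suppose that $c>1$ and $b>b_0$. For every $S\in\mathcal M$ and every nonempty relatively open $O\subseteq\Theta_S$,*
$$\lim_{n\to\infty}\frac{\ln\mathbb P_T(\{S\}\times O)}{\ln n}=-\inf_{\theta\in O}U(S,\theta).$$

In particular, up to factors $n^{o(1)}$, the frequency of model $S$ is proportional to
$$\exp\Big\{2n(1-\beta)J_S^*-\frac{c-1}2|S|\ln n\Big\}.\tag{4}$$
The exponent is a new information criterion, whose measure of fit is the best value attainable in the model. The algorithm never estimates this value.

The constant $c-1$ has an informal explanation. A new parameter is admitted with probability about $n^{-c/2}$ per iteration. It then moves by steps of size $n^{-1/2}$, and reaches order one before deletion with probability about $n^{-1/2}$. In that case it lasts about $n$ iterations. The product of the three factors is $n^{-(c-1)/2}$.

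### 3.2 Derivation of the long-run law

Let $c>1$. The function $U(\theta)$ is lower semicontinuous and has compact sublevel sets.

**Definition 2.** *For $\xi,\xi'\in\Xi$, the barrier $\Gamma(\xi,\xi')$ is the infimum of the levels $s\ge\max\{U(\xi),U(\xi')\}$ at which their parameters lie in one connected component of $\{\theta:U(\theta)\le s\}$. For a nonempty proper subset $\mathcal A\subset\Xi$, let $\Gamma(\mathcal A):=\min_{\xi\in\mathcal A,\,\xi'\notin\mathcal A}\Gamma(\xi,\xi')$.*

Note that $\Gamma\le b_0-1$ and $\Gamma(\xi,\xi'')\le\max\{\Gamma(\xi,\xi'),\Gamma(\xi',\xi'')\}$.

Fix $\Lambda>2(b+b_0+c)$ and a closed ball $\mathcal K$ containing the unit neighborhood of $\{\theta\in\mathbb R^m:U(S_0,\theta)\le\Lambda\}$. We stop the process when it leaves $\mathcal K$. We also condition each iteration on a good event defined in Section A, which changes the law of the run by at most $n^{-\Lambda}$ in total variation.

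Given $K\ge1$, a configuration is *settled* if all its removable coordinates have modulus at least $1/(KN)$. The *cell* $\mathcal C_\rho(S,\theta)$ consists of the settled configurations $(S,\theta')$ with $|\theta'-\theta|<\rho$. For small $\rho$, the cells of critical configurations are disjoint.

The following statements hold for large $n$. Constants $C$ do not depend on $n$ or $\rho$, while the constants in time bounds $O(1/\varepsilon)$ may depend on $\rho$. Transition estimates hold conditionally on the past, at any time $t\ge1$.

**Lemma 1.** *For $\alpha\in(0,1)$ and all large $K$, there is a function $\Phi$ of $z=(S,\theta)$, depending on $n$, with the following properties.*

*(a) We have $n^{\alpha U(S_0,\theta)}\le\Phi(z)\le Cn^{\alpha U(z)}$, and $\Phi(z)\ge n^{\alpha U(z)}$ if $z$ is settled. For fixed $s\ge0$, the bound $\Phi(z)\le n^{\alpha s}$ implies that $\theta$ is within $o(1)$ of $\{U\le s\}$.*

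*(b) The conditional mean of $\Phi(z^{t+1})$ is at most $(1+o(\varepsilon N))\Phi(z^t)$. If $z^t$ is in no critical cell, it is at most $\Phi(z^t)-\varepsilon n^{\alpha U(z^t)}$.*

**Lemma 2.** *The following hold for all small $\rho$.*

*(a) For every nonempty proper $\mathcal A\subset\Xi$, there are $\xi\in\mathcal A$ and $\xi'\notin\mathcal A$ such that, from anywhere in $\mathcal C_\rho(\xi)$, the process enters $\mathcal C_\rho(\xi')$ within $O(1/\varepsilon)$ iterations with probability at least $n^{U(\xi)-\Gamma(\mathcal A)-C\rho}$.*

*(b) For a fixed $\theta$ with $U(\theta)<\Lambda$, there is $\xi\in\Xi$ such that, from anywhere in $\mathcal C_\rho(\xi)$, the process spends at least $\rho/(2\varepsilon)$ of the next $O(1/\varepsilon)$ iterations in $\mathcal C_\rho(\theta)$ with probability at least $n^{U(\xi)-U(\theta)-C\rho}$.*

Divide the run into blocks of $\lceil1/\varepsilon\rceil$ iterations. Let $\nu(\xi)$ be the expected number of blocks that visit $\mathcal C_\rho(\xi)$, and put $h(\xi):=\nu(\xi)n^{U(\xi)}$. A *passage out of $\mathcal A$* is a visit to a critical cell outside $\mathcal A$ when the previous visit to a critical cell was in $\mathcal A$.

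**Lemma 3.** *Given $\delta>0$, take $\alpha$ close enough to one, then $K$ large enough, and then $\rho$ small enough. The expected number of passages out of $\mathcal A$ is at most $n^{\delta-\Gamma(\mathcal A)}\max_{\mathcal A}h$. Moreover,*
$$h(\xi)\le n^\delta\big\{h(\xi')+n^{\Gamma(\xi,\xi')}\big\}\qquad(\xi,\xi'\in\Xi).\tag{5}$$

These lemmas are proved in Sections C, D and E of the supporting material.

*Proof of Theorem 1.* Take $0<4\delta<b-b_0$, and choose $\alpha\ge1/2$, $K$ and $\rho$ as in Lemma 3. By Lemma 1 and optional stopping, the probability of leaving $\mathcal K$ is at most $n^{b+b_0-\alpha\Lambda}$. Summing Lemma 1(b) over the iterations before stopping gives, for small $\rho$,
$$\mathbb E\sum_{t\le T}n^{\alpha U(z^t)}\le n^{1+\delta}\Big\{n^{\alpha(b_0-1)}+\sum_{\xi\in\Xi}\nu(\xi)n^{\alpha U(\xi)}\Big\}.\tag{6}$$

A configuration $\xi^*$ of zero energy is critical, and $h(\xi^*)\le\varepsilon T+1$. Hence Eq. (5) gives $\max h\le n^{b-1+2\delta}$, and the right side of Eq. (6) is at most $n^{b+4\delta}$. For the original process, Markov's inequality now yields
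$$\mathbb P_T(\{S\}\times O)\le n^{4\delta-\alpha\inf_OU(S,\cdot)}+n^{b+b_0-\alpha\Lambda}+n^{-\Lambda}.$$
Since $\Lambda$ can be arbitrarily large, and $\delta$ and $1-\alpha$ arbitrarily small, the upper bound follows.

The left side of Eq. (6) is at least $T/2$, so $\max h\ge n^{b-1-2\delta}$. By Eq. (5), $\min h\ge n^{b-1-4\delta}$. Take $\theta\in O$ with $S(\theta)=S$, and let $\Lambda>U(\theta)$. Apply Lemma 2(b) at the first visit to $\mathcal C_\rho(\xi)$ in each block, omitting the last $O(1)$ blocks. Each iteration is counted $O(1)$ times, so
$$\mathbb P_T(\{S\}\times O)\ge n^{-U(\theta)-4\delta-C\rho-o(1)}-n^{-\Lambda}.$$
Such points $\theta$ are dense in $O$, which proves the lower bound. $\square$

## 4 Consistency of model selection

Concentration at the optimum can occur before the full law is reached. Define the largest depth of a trap by
$$D:=\max_{\xi\in\Xi}\ \min_{\xi^*:\,U(\xi^*)=0}\{\Gamma(\xi,\xi^*)-U(\xi)\}.$$

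**Theorem 2.** *Suppose that $c>1$.*

*(a) If $b>1+D$, then $\mathbb P_T(U>s)\to0$ for every initial configuration and every $s>0$.*

*(b) If $1<b<1+D$, there are an initial configuration and $s>0$ such that $\mathbb P(\min_{t\le T}U(z^t)\le s)\to0$.*

*Proof.* (a) Choose $\alpha'\in(0,1)$ with $D+\alpha'(b_0-1)\le b-1$, and then $\delta<\alpha's/4$. Apply Lemma 3, taking $K$ large enough that Lemma 1 also holds for $\alpha'$. By Eq. (5),
$$\nu(\xi)\le n^{2\delta}\big(n^{b-1-U(\xi)}+n^D\big).$$
Thus the right side of Eq. (6), with $\alpha'$ in place of $\alpha$, is at most $n^{b+4\delta}$. It follows that $\mathbb P_T(U>s)\le n^{4\delta-\alpha's}+o(1)\to0$.

(b) Start from $\xi=(S,\theta)$ attaining $D$. We have $S=S(\theta)$, since otherwise $(S(\theta),\theta)$ would be deeper. By Lemma 5 in Section A, $z^1\in\mathcal C_\rho(\xi)$ with probability tending to one.

The set $\mathcal A=\{\xi':\Gamma(\xi,\xi')<U(\xi)+D\}$ contains no configuration of zero energy, and $\Gamma(\mathcal A)\ge U(\xi)+D$. By Eq. (5), $\max_{\mathcal A}h\le n^{s'+2\delta}$, where
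$$s':=\max\Big\{b-1+U(\xi),\ \max_{\xi'\in\mathcal A}\Gamma(\xi,\xi')\Big\}<U(\xi)+D.$$
For small $\delta$, Lemma 3 shows that the expected number of passages out of $\mathcal A$ tends to zero. Finally, configurations of zero energy have nonzero removable coordinates. For small $s$, their cells therefore contain every configuration with $U\le s$. $\square$

Let $J^*=\max J$. Let $G$ be the smallest positive value of $J^*-J_S^*$, with $G=\infty$ if there is none.

**Corollary 1.** *Suppose that $c>1$, $a>(c-1)m/(4G)$ and $b>1+D$. Consider the iterations at which $S^t$ is a smallest candidate containing a global maximizer of $J$, and $\theta^t$ is within a fixed positive distance of such a maximizer. Their fraction tends to one in probability.*

*Proof.* Zero energy means maximizing $J(\theta)-(c-1)|S|/(4a)$. The penalties of any two models differ by less than $G$. Hence the maximizers have $J(\theta)=J^*$ and, subject to this, the smallest $|S|$. Apply Theorem 2(a). $\square$

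The constant in the condition $c>1$ cannot be lowered.

**Theorem 3.** *Suppose that $0<c<1$ and $b>1$. For every candidate $S$ other than the full model and every bounded $O\subset\Theta_S$, we have $\mathbb P_T(\{S\}\times O)\to0$.*

The proof is in Section F of the supporting material. Thus the conclusion of Corollary 1 fails for $c<1$ whenever a proper submodel is optimal.

**Example** Consider polynomial order selection, as in [1], in a process satisfying our assumptions. Let $k^*$ be the smallest optimal order, and let $a$ and $b$ be large. For $c>1$, Eq. (4) shows that an order $k>k^*$ has frequency $n^{-(c-1)(k-k^*)/2+o(1)}$. This exponent is the same for all rewards and transition laws. An order $k<k^*$ has frequency $n^{-2a(J^*-J_k^*)+(c-1)(k^*-k)/2+o(1)}$.

## 5 Discussion

We have identified the objective that WLPS with model selection optimizes in the long run. Repeated comparison of weighted likelihoods amounts to comparing the optimal values of the models, while feedback cancels exactly one BIC penalty.

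### 5.1 Choice of the sample size

The constant $a$ controls a tradeoff. Increasing it lowers the price $(c-1)/(4a)$ of a parameter, so smaller improvements in reward are detected. It also raises the barriers of $J$ in the energy, and with them the time needed to leave a local optimum. Our results characterize this algorithm and do not claim that it is an efficient global optimizer.

### 5.2 Remaining cases

We have not treated $c=1$, the last iterate, growing $m$, or sample sizes with $n(1-\beta)\gg\ln n$. Unbounded problems, including the linear quadratic example of [1], are outside Assumptions 1 and 2.

## References

[1] T. Ueno, K. Hayashi, T. Washio, and Y. Kawahara, "Weighted likelihood policy search with model selection," in *Advances in Neural Information Processing Systems 25*, 2012.

[2] P. Dayan and G. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, 1997.

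[3] J. Peters and S. Schaal, "Reinforcement learning by reward-weighted regression for operational space control," in *ICML*, 2007.

[4] G. Schwarz, "Estimating the dimension of a model," *Annals of Statistics*, vol. 6, 1978.

[5] R. Nishii, "Asymptotic properties of criteria for selection of variables in multiple regression," *Annals of Statistics*, vol. 12, 1984.

[6] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber, "Reward-weighted regression converges to a global optimum," arXiv:2107.09088, 2021.

[7] M. Brun and X. A. Sun, "On the convergence of success conditioning for policy optimization," arXiv:2610.03642, 2026.

[8] A. Farahmand and C. Szepesvári, "Model selection in reinforcement learning," *Machine Learning*, vol. 85, 2011.

[9] H. Hachiya, J. Peters, and M. Sugiyama, "Reward-weighted regression with sample reuse for direct policy search in reinforcement learning," *Neural Computation*, vol. 23, 2011.

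[10] S. Xu, H. He, and G. Cheng, "A probabilistic perspective on model collapse," arXiv:2505.13947, 2025.

[11] S. Wright, "The distribution of gene frequencies in populations," *Proceedings of the National Academy of Sciences*, vol. 23, 1937.

[12] S. L. Smith, D. Duckworth, S. Rezchikov, Q. V. Le, and J. Sohl-Dickstein, "Stochastic natural gradient descent draws posterior samples in function space," arXiv:1806.09597, 2018.

[13] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241, 2024.

[14] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[15] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, 1988.

[16] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, 2001.

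[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

# Supporting material

## A One iteration

This section holds for every $c>0$. Let $(S,\theta)$ be the current configuration, with $\theta\in\mathcal K$. Put
$$g:=\nabla L(\theta),\qquad\hat F:=-\nabla^2L(\theta),\qquad\sigma:=\sqrt{\ln n/n}.$$
All estimates are uniform in $\theta$ and in the initial state of the sample sequence.

**Lemma 4.** *(a) For every $p\ge2$, $\|g\|_p\le C_pn^{-1/2}$ and $\|\hat F-F\|_p\le C_p\sqrt\varepsilon$.*

*(b) $\mathbb Eg=\varepsilon\nabla J+o(\varepsilon)$ and $\mathbb Egg^\top=(F+o(1))/n$.*

*(c) Along any convergent sequence of parameters, $g/\sigma$ satisfies the large deviation principle with speed $\ln n$ and rate $y^\top F^{-1}y/2$, where $F$ is evaluated at the limit.*

*Proof.* Let $B_i=B(x_i,u_i)$ be bounded with stationary mean zero. By Assumption 2, the Poisson equation has a bounded solution $V$. Thus $B_i$ is a bounded martingale difference plus $V(x_i)-V(x_{i+1})$. For coefficients $a_i$ determined by $(x_1,u_1,\dots,x_i)$, with $a_0=0$, Burkholder's inequality and summation by parts give
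$$\Big\|\sum_ia_iB_i\Big\|_p\le C_p\Big\{\Big(\sum_i\|a_i\|_p^2\Big)^{1/2}+\sum_i\|a_i-a_{i-1}\|_p\Big\}.\tag{7}$$

Write $w_i=\varepsilon Q_i^\beta$ and $\bar w_i=1-\beta^{n-i+1}$. Both $\sum\bar w_i$ and $\sum\bar w_i^2$ equal $n(1+O(1/N))$, and $\sum w_i\ge n/C$. By Eq. (7), $\|w_i-\eta\bar w_i\|_p\le C_p\sqrt\varepsilon$. Applying Eq. (7) also to $\nabla^2A-F$ proves the bound on $\hat F$.

The trace $y_k=\sum_{i\le k}\beta^{k-i}\psi_i$ satisfies $\|y_k\|_p\le C_p\varepsilon^{-1/2}$ and $\|y_k-y_{k-1}\|_p\le C_p$. By Eq. (7), the sum
$$\sum_i(w_i-\eta\bar w_i)\psi_i=\varepsilon\sum_k(r_k-\eta)(\psi_k+\beta y_{k-1})$$
has $L^p$ norm at most $C_p\varepsilon n$. Also $\|\sum\bar w_i\psi_i\|_p\le C_p\sqrt n$. Replacing the denominator $\sum w_i$ of $g$ by $\eta\sum\bar w_i$ therefore causes an $L^p$ error $O(\sqrt{\varepsilon/n})=o(\varepsilon)$. Consequently,
$$\|g-g^\circ\|_p\le C_p\varepsilon,\qquad g^\circ:=\sum\bar w_i\psi_i\Big/\sum\bar w_i.$$
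This gives the rest of (a) and the second moment in (b).

For $k\ge i$, the conditional mean of $\psi_i(r_k-\eta)$ given $x_i$ decays geometrically in $k-i$. Hence Eq. (1) gives $\mathbb E\sum w_i\psi_i=\varepsilon\{n\nabla\eta+O(1+n\varepsilon)\}$, which completes (b).

For (c), fix $y$ and put $s_i=n\sigma\bar w_iy/\sum\bar w_k$. The conditional log moment generating function of $\psi_i$ at $s_i$ is
$$\lambda_i=\tfrac12s_i^\top\nabla^2A(x_i,\theta)s_i+O(\sigma^3).$$
Always $0\le\sum\lambda_i\le C\ln n$. By Eq. (7), $\sum\lambda_i=(y^\top Fy/2+o(1))\ln n$ outside an event whose probability is smaller than every power of $n$. The variable $\exp\sum(s_i^\top\psi_i-\lambda_i)$ has mean one and second moment at most $n^C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,n^{y^\top g^\circ/\sigma}=n^{y^\top Fy/2+o(1)}.$$
The Gärtner–Ellis theorem [17, Theorem 2.3.6] states that a finite, differentiable limit of the scaled log moment generating function yields a large deviation principle with the convex conjugate as rate. This proves (c) for $g^\circ$. It transfers to $g$, because $\mathbb P(|g-g^\circ|>n^{-3/4})$ is smaller than every power of $n$. $\square$

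The *good event* is $\{|g|\le C_\Lambda\sigma,\ |\hat F-F|\le n^{-1/3}\}$. Choose $C_\Lambda$ so that it fails with probability at most $n^{-2\Lambda-10}$. Conditioning on it preserves (a), (b), the upper bounds in (c), and the lower bounds with exponents below $\Lambda$. On this event, for $|y|=O(\sigma)$,
$$L(\theta+y)-L(\theta)=g^\top y-\tfrac12y^\top Fy+O(n^{-1/3}\sigma^2),\tag{8}$$
and the gradient of the error is $O(n^{-1/3}\sigma)$.

Let $z'=(S',\theta')$ be the next configuration, and let $\theta+\Delta$ maximize $L$ on the current $\Theta_S$. Let $\Sigma_S$ be the inverse of the $S\times S$ block of $F$, padded with zeros.

**Lemma 5.** *(a) There is $\sigma_*=C\sigma$ with $|\theta'-\theta|<\sigma_*$. Also $|\Delta|\le C|g|$, and $|\theta'-\theta|\le C|g|$ if $|S'|=|S|$.*

*(b) Every removable coordinate of $z'$ has modulus at least $\sigma/C$.*

*(c) $\mathbb P(|S'|\ge|S|+k)\le n^{-ck/2+o(1)}$ for $k\ge1$.*

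*(d) $\mathbb E\Delta=\varepsilon\Sigma_S\nabla J+o(\varepsilon)$, $\ \mathbb E\Delta\Delta^\top=(\Sigma_S+o(1))/n$, and $\mathbb E|\Delta|^3\le Cn^{-3/2}$.*

*Proof.* The function $L$ is concave, and uniformly strongly concave on a ball of fixed radius about $\theta$. We have $L(\theta+\Delta)\ge L(\theta)$ and $L(\theta')\ge L(\theta)+c\sigma^2(|S'|-|S|)/2$. This proves (a).

Setting a removable coordinate $\theta'_k$ to zero lowers $L$ by at most $C\theta_k'^2$. It must lower $L$ by at least $c\sigma^2/2$, which proves (b). This argument needs only that $\theta'$ is bounded.

By Eq. (8), the event in (c) requires $g^\top F^{-1}g\ge(ck-o(1))\sigma^2$, so Lemma 4(c) applies. Finally, $\Delta=\Sigma_Sg+O(|\hat F-F||g|+|g|^2)$, which gives (d). $\square$

Assumption 4 has a consequence that we use repeatedly: *a candidate that does not contain $B\in\mathcal M$ omits a removable index of $B$.* Say that a configuration is *above $B$* if $|\theta_k|>\sigma_*$ for every $k$ removable in $B$. In that case both $S$ and $S'$ contain $B$. Every configuration is above $S_0$.

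## B Changes of model

In Sections B–E, $c>1$. Fix $B\in\mathcal M$, and take $\gamma>0$ and $q\in(1/2,1)$ such that
$$\kappa:=(c-1)/2-\gamma-2(1-q)>0.$$
For $l>|B|$, let $d_l(\theta)$ be the distance from $\theta$ to the union of the $\Theta_{S''}$ over candidates $S''\supseteq B$ with $|S''|<l$. Put $\varphi(d)=\min\{1,(KNd)^q\}$ and $\zeta=n^{1/2-q}$. For $S\supseteq B$, define
$$\Psi_B(S,\theta):=\sum_{l=|B|+1}^{|S|}n^{\gamma(l-|B|)}\{\varphi(d_l(\theta))+\zeta\}.$$
The concavity of $\varphi$ will pay for diffusion near a smaller model, and $\zeta$ will pay for deletions.

A *tilt* reweights one iteration by a probability density $1+X$ with $|X|\le MN(|\Delta|+\varepsilon)$, for a constant $M$. Write $\mathbb E'$ for the resulting expectation. Note that $X=o(1)$ and $|\mathbb E'\Delta|\le C_M\varepsilon$.

**Lemma 6.** *Given $M$, let $K$ be large. Suppose that $z$ is above $B$ and is the output of an iteration. Put $i=|B|$, $j=|S|$, $j'=|S'|$ and $\ell=|\theta'-\theta-\Delta|$. Under any tilt,*
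$$\mathbb E'\big[\Psi_B(z')+N^2n^{\gamma(\max\{j,j'\}-i)}\ell\big]\le\Psi_B(z)+n^{\gamma(j-i)}\big(n^{-1-\kappa}-\varepsilon N\chi\big),$$
*where $\chi$ indicates that $S\ne B$ and $d_j(\theta)<1/(KN)$.*

*Proof.* First consider $\tilde z=(S,\theta+\Delta)$. If $\chi=0$, every $\varphi$ in the sum equals one, so $\Psi_B(\tilde z)\le\Psi_B(z)$.

Suppose that $\chi=1$. Then $d:=d_j(\theta)$ equals $|\theta_k|$ for a removable $k\notin B$, and $d\ge\sigma/C$ by Lemma 5(b). The remainder in the second-order expansion of $|y+y'|^q$ about $y\ne0$ is at most $C|y|^{q-3}|y'|^3$, for all $y'$. Lemma 5(d) therefore gives
$$\mathbb E'|\theta_k+\Delta_k|^q\le d^q+\frac{d^{q-2}}n\Big\{\frac{C_M}K-\frac{q(1-q)}C+o(1)\Big\}.$$
For large $K$, the mean of $\varphi(d_j)$ thus decreases by at least
$$\frac{(KN)^qd^{q-2}}{Cn}\ge2\varepsilon N.\tag{9}$$
For $l<j$, a term with $\varphi=1$ cannot increase. For the other terms, expand the distance to the currently nearest subspace and use $d_l\ge d$. The mean increase is at most a constant times the left side of Eq. (9). These terms have relative weight at most $n^{-\gamma}$, so they are negligible.

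It remains to compare the quantity inside the expectation with $\Psi_B(\tilde z)$. The $d_l$ are 1-Lipschitz, $\varphi$ is subadditive, and $\varphi(C\sigma)+N^2\sigma=o(\zeta)$.

- If $j'<j$, a term of size at least $\zeta n^{\gamma(j-i)}$ disappears. This exceeds all other changes.
- If $j'>j$, the excess is at most $C\zeta n^{\gamma(j'-i)}$. By Lemma 5(c), its mean is $n^{\gamma(j-i)}o(n^{-1-\kappa})$.
- If $j'=j$ and $S'\ne S$, then $S'$ omits a removable index of $S$ outside $B$. Hence $d\le C|g|$ and $\chi=1$. The excess is at most $Cn^{\gamma(j-i)}(KN|g|)^q$. Since $|g|^q\le C|g|^3d^{q-3}$, its mean is negligible against $n^{\gamma(j-i)}$ times the left side of Eq. (9). $\square$

Now start from $z$ at time zero and apply any sequence of such tilts. Put
$$Y_t:=\Psi_B(z^t)+N^2\sum_{s<t}\ell_s+\frac{\varepsilon N}2\#\{s<t:S^s\ne B\}.$$
While $Y_t<n^\gamma$, $S^t\ne B$ implies $\chi=1$. So $Y_t-tn^{-1-\kappa}$ is a supermartingale until $Y_t\ge n^\gamma$ or until the first time $\tau$ at which the configuration is not above $B$. For $y\le n^\gamma$, this gives
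$$\mathbb P'\Big(\max_{t\le\min\{n,\tau\}}Y_t\ge y\Big)\le\frac{\Psi_B(z)+n^{-\kappa}}y.\tag{10}$$

We record one consequence for the untilted process. Start from a settled $(B,\theta)$ and consider the next $n/N^3$ iterations. By Eq. (10) with $y=n^{-\kappa/2}$, Lemma 5(d) and Doob's inequality, with probability tending to one,
$$\max_t|\theta^t-\theta|=o(1/N),\quad\text{and }S^t=B\text{ for at least half of these iterations.}\tag{11}$$

## C Proof of Lemma 1

Take $\gamma=\alpha(c-1)/2$ and $q$ close to one, and define
$$\Phi(z):=n^{\alpha U(S_0,\theta)}\{1+\Psi_{S_0}(z)\}.$$
The bounds in (a) are immediate. For its last assertion, let $l\le|S|$ be the largest index with $\varphi(d_l)=1$, or $l=|S_0|$ if there is none. Then $\theta$ is within $1/(KN)$ of some $\Theta_{S''}$ with $|S''|\le l$, and $\Phi(z)\ge n^{\alpha U(S'',\theta)}$. So $\theta$ is within $o(1)$ of a parameter of energy at most $s+o(1)$. Compactness of the sublevel sets completes (a).

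For (b), Lemma 5(d) gives
$$Z:=\mathbb E\exp\{-2\alpha N(J(\theta+\Delta)-J(\theta))\}=1-\varepsilon N\{2\alpha(1-\alpha)\nabla J^\top\Sigma_S\nabla J+o(1)\}.$$
The integrand divided by $Z$ is a tilt. Replacing $\theta+\Delta$ by $\theta'$ multiplies it by $1+O(N\ell)$, which is covered by the term involving $\ell$ in Lemma 6. Therefore
$$\mathbb E\Phi(z')\le Z\big\{\Phi(z)+n^{\alpha U(z)}(n^{-1-\kappa}-\varepsilon N\chi)\big\},$$
where $\chi=1$ exactly when $z$ is not settled. This proves the first assertion of (b), and the second for unsettled $z$. If $z$ is settled and in no critical cell, then $\nabla J^\top\Sigma_S\nabla J$ is bounded away from zero, and the second assertion follows again. $\square$

## D Proof of Lemma 2

In this section, $K$ is the constant defining the cells. The functions $\Psi_B$ are built with a separate constant, large enough for the tilts below. We take $\gamma=1-q$ so small that $m\gamma<\min\{\kappa/2,\,q-1/2\}$.

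**Steering.** Above $B$, take a bounded velocity $v\in\Theta_B$ and use the tilt $X=N(Fv-\nabla J)^\top(\Delta-\mathbb E\Delta)$. Then $\mathbb E'\Delta=\varepsilon v+o(\varepsilon)$. The relative entropy of this step is
$$\varepsilon N\big\{\tfrac12|v-\Sigma_S\nabla J|_F^2+o(1)\big\},\qquad|y|_F^2:=y^\top Fy.$$

Start with $\Psi_B=O(1)$, and steer with a Lipschitz velocity $v(\varepsilon t)$ for $O(1/\varepsilon)$ iterations. Apply Eq. (10) with $y=\sqrt N$, together with Doob's inequality. With tilted probability $1-o(1)$, up to the time $\tau$:

- the displacement equals $\int_0^{\varepsilon t}v+o(1)$, uniformly in $t$;
- the sum of the $\ell_t$ is $o(1/N)$;
- the model is $B$ at all but $o(1/\varepsilon)$ iterations.

We return to the original law through the entropy inequality $\ln\mathbb P(E)\ge-\{\mathrm{KL}(\mathbb P'\|\mathbb P)+\ln2\}/\mathbb P'(E)$. We need four moves.

**Following a path.** Let $\omega$ be a smooth path in $\Theta_B$, inside $\mathcal K$, whose removable coordinates stay away from zero. Steer with $v=\dot\omega$. From $(B,\omega(0))$, the process follows $\omega$ in the above sense with probability at least $n^{-aI(\omega)-o(1)}$, where
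$$I(\omega):=\tfrac12\int|\dot\omega-\Sigma_B\nabla J(\omega)|_{F(\omega)}^2\,\mathrm ds.$$
The estimate is uniform over compact families of such paths. A segment of length $O(\rho)$, traversed in time $\rho$, has $I\le C\rho$.

**Pushing outward.** Suppose that $\Psi_B=O(1)$ and that the removable coordinates of $B$ have modulus at least $1/(KN)$. Steer every coordinate in $B$ away from zero at a constant speed $\bar v$, for $2\rho/(\bar v\varepsilon)$ iterations. By Doob's inequality on dyadic time intervals, the probability that the martingale part ever exceeds $1/(4KN)+\bar v\varepsilon t/2$ is at most $CK/\bar v$.

For large $\bar v$, the process thus stays above $B$ and follows the velocity with tilted probability at least $1/2$. The entropy is at most $C\rho N$. Hence, with probability at least $n^{-C\rho}$, the process reaches model $B$ with every coordinate in $B$ of modulus at least $\rho$. Nonzero signs are preserved, and the displacement is at most $C\rho$.

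**Deleting an index.** Start in model $B$, with all its coordinates of modulus at least $\rho/2$. Let $k$ be removable, with $|\theta_k|\le C\rho$. Steer $\theta_k$ toward zero at unit speed. With tilted probability $1-o(1)$, the time $\tau$ occurs within $C\rho/\varepsilon$ iterations, and at that time $|\theta_k|\le\sigma_*$ and $\Psi_B\le n^{-\kappa/2}$. Then
$$\Psi_{B\setminus\{k\}}\le Cn^{m\gamma}(\zeta+\Psi_B)\le1.$$
Now steer above $B\setminus\{k\}$ with zero velocity for $\rho/\varepsilon$ iterations. Altogether, with probability at least $n^{-C\rho}$, the process reaches model $B\setminus\{k\}$ with its other coordinates changed by $o(1)$.

**Adding an index.** Start in model $B$, with all its coordinates of modulus at least $\rho$, and let $B^+=B\cup\{k\}\in\mathcal M$. We show that, with probability at least $n^{-(c-1)/2-\rho}$, the process reaches $\theta_k\ge1/N$ and $\Psi_{B^+}=O(1)$, with displacement $o(1)$. The negative sign is treated in the same way. An attempt has two stages.

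In the first stage, let $e\in\Theta_{B^+}$ be $F$-orthogonal to $\Theta_B$, with $|e|_F=1$ and $e_k>0$. If $s^2>c$, the function
$$(S,y)\mapsto s\,e^\top Fy-\tfrac12|y|_F^2-\tfrac c2|S|,\qquad S\supseteq B,\ y\in\Theta_S,$$
has the unique maximizer $(B^+,se)$. Require $g/\sigma$ to be close to $(\sqrt c+\delta)Fe$ once, and then close to $\delta Fe$ for $O(1/\delta)$ iterations. By Eq. (8), with small enough tolerances, the model is $B^+$ throughout and $\theta_k$ reaches $2\sigma_*$. By Lemma 4(c), this has probability at least $n^{-c/2-C\delta-o(1)}$.

In the second stage, restart time at the parameter $\theta^\circ$ just reached, and put
$$Z_t:=E_t-1-N^2|\theta^t-\theta^\circ|^2-\varepsilon Nt-\Psi_{B^+}(z^t),\qquad E_t:=\exp\{MN(\theta_k^t-\sigma_*)\}.$$
Stop when $Z_t\le0$ or $\theta_k^t\ge1/N$. Before stopping, the configuration is above $B^+$, and each subtracted term is at most $E_t=O(1)$. By Lemma 5(d), the step $\Delta$ raises the mean of $Z_t+\Psi_{B^+}$ by at least $\varepsilon NE_t(M^2/C-CM-C)$. This exceeds $\varepsilon N$ for a large constant $M$. By Lemma 6, the jump $\ell$ and the change of $\Psi_{B^+}$ together cost at most $n^{-1-\kappa}$ in mean.

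The stopped process is thus a submartingale, bounded above by a constant, with $Z_0\ge MN\sigma_*$. It stops within $O(1/(\varepsilon N))$ iterations. By optional stopping, it stops with $Z_t>0$ with probability at least $n^{-1/2}$.

By Eq. (11), the expected number of opportunities to begin an attempt, before $\theta_k$ first reaches $1/N$, is at least $n/(4N^3)$. The corresponding successes are disjoint, because a successful attempt begins at the last visit to model $B$ before that time. Summing their probabilities and taking $\delta$ small proves the claim.

**Local transitions.** Fix $\vartheta$ with $U(\vartheta)<\Lambda$. Let $\rho$ be small compared with its removable coordinates. Consider $z=(S,\theta)$ with $|\theta-\vartheta|<\rho$, so that $S\supseteq S(\vartheta)$. For every fixed $\rho'>0$, the following hold within $O(1/\varepsilon)$ iterations.

- **(Down)** From any such settled $z$, the process enters $\mathcal C_{\rho'}(\vartheta)$ with probability at least $n^{-C\rho}$.
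- **(Up)** From $\mathcal C_\rho(\vartheta)$, it enters $\mathcal C_{\rho'}(z)$ with probability at least $n^{U(\vartheta)-U(z)-C\rho}$.

For (Down), push outward, delete indices along a chain from $S$ to $S(\vartheta)$, and follow a segment.

For (Up), first perturb the target so that its coordinates in $S$ are nonzero. Push outward, then add the indices along a chain with the target's signs, pushing after each addition. Finish with a segment. Its removable coordinates do not change sign, since an index of $S(\vartheta)$ that is removable in $S$ is also removable in $S(\vartheta)$.

**Descent and ascent.** Let $W(\theta,\vartheta)$ be the infimum of the numbers $w$ with the following property: every cell of $\vartheta$ is reached within $O(1/\varepsilon)$ iterations, with probability at least $n^{-w}$, from anywhere in a sufficiently small cell of $\theta$. This cost satisfies the triangle inequality.

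Given $\theta$ with $U(\theta)<\Lambda$, follow $\dot\omega=\Sigma_{S(\theta)}\nabla J(\omega)$ from $\theta$. The flow stays in a compact sublevel set. Either a removable coordinate first vanishes at some point $\vartheta$, or the flow continues forever and has a critical limit point $\vartheta$. The flow has $I=0$. For its time reversal, $aI$ is $2a$ times the loss in $J$. Stopping arbitrarily close to $\vartheta$ and using (Down) and (Up), we obtain $W(\theta,\vartheta)=0$ and $W(\vartheta,\theta)\le U(\theta)-U(\vartheta)$.

If $S(\vartheta)\ne S(\theta)$, repeat from $\vartheta$. After at most $m+1$ rounds, we reach a critical configuration $\xi(\theta)$ with
$$W(\theta,\xi(\theta))=0,\qquad W(\xi(\theta),\theta)\le U(\theta)-U(\xi(\theta)).\tag{12}$$
If $\theta$ is itself critical, then $\xi(\theta)=\theta$. Part (b) follows from (Down), Eq. (12), and a constant path of duration $\rho$.

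For (a), let $\xi\in\mathcal A$ and $\xi'\notin\mathcal A$ attain $\Gamma(\mathcal A)$. Let $\xi_0$ and $\xi_0'$ be their parameters equipped with the smallest models. Both are critical. If $\xi_0\notin\mathcal A$, use (Down) from $\xi$. If $\xi_0'\in\mathcal A$, use (Up) to $\xi'$.

Otherwise, the indicator of $\xi(\theta)\in\mathcal A$ takes both values on a connected component of $\{U\le\Gamma(\mathcal A)+\rho\}$. It therefore fails to be locally constant at some point $\vartheta$ of that component. Choose $\theta$ in the component, with the opposite value, so close to $\vartheta$ that
$$W(\theta,\vartheta)\le\rho,\qquad W(\vartheta,\theta)\le U(\theta)-U(\vartheta)+\rho.$$
By Eq. (12), both orderings $(\xi_1,\xi_2)$ of the pair $\xi(\theta),\xi(\vartheta)$ satisfy $U(\xi_1)+W(\xi_1,\xi_2)\le\Gamma(\mathcal A)+2\rho$. One ordering leads out of $\mathcal A$. A preliminary use of (Down) completes (a). $\square$

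## E Proof of Lemma 3

Let $H=\lceil1/\varepsilon\rceil$, and let $\tau_0$ be the first visit to a critical cell. Let $\tau_{k+1}$ be the first later visit that is either to a different critical cell, or to the same cell at least $H$ iterations after $\tau_k$. Parameters in different critical cells are at least $1/(KN)$ apart. By Eq. (11), each gap $\tau_{k+1}-\tau_k$ exceeds $n/N^3$ with conditional probability at least $1/2$. Hence the expected number of times $\tau_k\le T$ in $\mathcal C_\rho(\xi)$ is at most $CN^2\nu(\xi)$.

We claim that every trajectory from $\mathcal C_\rho(\xi)$ to $\mathcal C_\rho(\xi')$ reaches $\Phi\ge n^{\alpha\Gamma(\xi,\xi')-C\rho}$. Put $s=\Gamma(\xi,\xi')-\rho$. If $s\le\max\{U(\xi),U(\xi')\}+C\rho$, an endpoint suffices. Otherwise, the two cells lie in different components of the compact set $\{U\le s\}$. This set splits into two disjoint compact pieces that separate them. Steps have size $o(1)$, so the claim follows from Lemma 1(a).

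Between $\tau_k$ and $\tau_{k+1}$, the process $\Phi$ is a supermartingale after division by a factor of at most $(1+o(\varepsilon N))^H=n^{o(1)}$. A transition from $\xi$ to $\xi'$ therefore has probability at most
$$n^{-\alpha\{\Gamma(\xi,\xi')-U(\xi)\}+C\rho}\le n^{U(\xi)-\Gamma(\xi,\xi')+(1-\alpha)b_0+C\rho}.$$
Summing over the times $\tau_k$ proves the bound on passages.

Conversely, apply Lemma 2(a) once in each block that visits the cell of its $\xi$. Each resulting passage is counted $O(1)$ times. The expected number of passages out of $\mathcal A$ is thus at least $h(\xi)n^{-\Gamma(\mathcal A)-C\rho}-O(1)$. On every trajectory, the numbers of passages in the two directions differ by at most one. Hence, with $\delta'>0$ as small as desired,
$$\min_{\mathcal A}h\le n^{\delta'}\Big\{\max_{\Xi\setminus\mathcal A}h+n^{\Gamma(\mathcal A)}\Big\}.\tag{13}$$

For any $\xi,\xi'$, put $y=h(\xi')+n^{\Gamma(\xi,\xi')}$, and suppose that $h(\xi)>(2n^{\delta'})^{|\Xi|+1}y$. Then some interval $(y',2n^{\delta'}y']$ below $h(\xi)$, with $y'\ge y$, contains no value of $h$. The set $\mathcal A=\{h>y'\}$ separates $\xi$ from $\xi'$ and violates Eq. (13). This proves Eq. (5). $\square$

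## F Proof of Theorem 3

Let $\mathcal K$ be a ball containing the unit neighborhood of $O$. We condition on the good event whenever $\theta^t\in\mathcal K$, taking $\Lambda>b+1$, and we do not stop the process.

Choose $(1-c)/10>\delta_{-1}>\delta_0>\dots>\delta_m>0$. Put
$$\rho_i:=\sigma n^{c/2+\delta_i},\qquad\iota:=n^{-(1-c)/3},$$
so that $\rho_i\le\iota$. Choose $q\in(1,2)$ and $0<\delta<(1-c)/10$ with
$$(2-q)(c/2+\delta_m)>c/2+\delta.\tag{14}$$

For every candidate $B$ other than the full model, we prove by induction on $|B|$ that
$$\mathbb P_T\big(\theta\in O,\ \operatorname{dist}(\theta,\Theta_B)\le\rho_{|B|}\big)\to0.$$
Taking $B=S$ then gives the theorem.

Write $\rho=\rho_{|B|}$ and $\rho'=\rho_{|B|-1}$. Among the iterations in question, those at which a removable coordinate of $B$ has modulus at most $\rho'/2$ are covered by induction. At any of the others, begin an *episode*, unless one is in progress. Let $\theta^\circ$ be the Euclidean projection of its initial parameter on $\Theta_B$. The episode ends when $|\theta^t-\theta^\circ|\ge\rho'/4$. During an episode, the configuration is above $B$.

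**Number of changes.** Up to a bounded stopping time $\tau$ of an episode, the expected number of changes of model is at most
$$n^\delta(1+n^{-c/2}\mathbb E\tau).\tag{15}$$
Indeed, increases of dimension are bounded by Lemma 5(c). The number of decreases is at most $m$ times one plus the number of increases.

A change at equal dimension requires a removable coordinate with $|\theta_k|\le\sigma_*$. From such a configuration, require $O(1/\delta')$ successive scores close to $-\delta'\sigma\operatorname{sign}(\theta_k)F\mathbf e_k$, where $\mathbf e_k$ is the $k$-th unit vector. For small $\delta'$, these scores allow neither an increase of dimension nor a change at equal dimension. They drive $\theta_k$ toward zero, so Lemma 5(b) forces a decrease. By Lemma 4(c), this has probability at least $n^{-\delta/2}$. Visits to such configurations are therefore, in mean, at most $O(n^{\delta/2})$ times one plus the number of decreases. This proves Eq. (15).

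**Effect of a change.** Use the inner product defined by $F(\theta^\circ)$. Let $d$ be the distance either to $\Theta_B$ or to the point $\theta^\circ$. By Eq. (8), $\theta'$ and $\theta+\Delta$ are within $O(\iota\sigma)$ of the orthogonal projections of $\theta+F(\theta^\circ)^{-1}g$ on $\Theta_{S'}$ and $\Theta_S$. Both subspaces contain $\Theta_B$, so Pythagoras' theorem gives
$$d(\theta')^2-d(\theta+\Delta)^2=2\{L(\theta')-L(\theta+\Delta)\}+O\big(\iota\sigma(d(\theta)+\sigma)\big).\tag{16}$$

**Time near $\Theta_B$.** Let $d$ be the distance to $\Theta_B$, and put
$$Y(S,\theta):=d(\theta)^2+c\sigma^2(m+1-|S|).$$
By Eq. (16),
$$Y(z')-Y(S,\theta+\Delta)=\frac2n(\mathcal{IC}_{S'}-\mathcal{IC}_S)+O(\iota\sigma\sqrt Y).$$
The first term is nonnegative. A change of model therefore lowers $Y^{q/2}$ by at most $C\iota\sigma\rho'^{\,q-1}$.

If $S\ne B$, Taylor's formula and Lemma 5(d) show that the step $\Delta$ raises the mean of $Y^{q/2}$ by at least
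$$\frac q{2n}Y^{q/2-1}\{1-(2-q)d^2/Y-o(1)\}\ge\frac{Y^{q/2-1}}{Cn}.$$
Here we used $Y\ge\max\{d^2,c\sigma^2\}$ and $Nd\to0$.

If $S=B$, choose $B^+$ and $e$ as in Section D. With probability at least $n^{-c/2-\delta}$, $g/\sigma$ is close to $sFe$ for an $s$ slightly larger than $\sqrt c$. The criterion then improves by a positive multiple of $\ln n$. The mean gain in $Y^{q/2}$ is at least $n^{-c/2-\delta}\sigma^q/C$, which exceeds $\rho^{q-2}/n$ by Eq. (14).

In both cases, apart from the losses at changes, the mean gain per iteration is at least $\max\{d,\rho\}^{q-2}/(Cn)$. By Eq. (15), the total mean loss is
$$o(\rho'^{\,q})+o(\rho'^{\,q-2}/n)\,\mathbb E\tau,$$
and its second term is absorbed by the gains. Since $Y^{q/2}\le C\rho'^{\,q}$, an episode contains in mean at most $Cn\rho^{2-q}\rho'^{\,q}$ iterations within distance $\rho$ of $\Theta_B$.

**Number of episodes.** Now let $d$ be the distance to $\theta^\circ$. By Eqs. (15) and (16), the mean of $d^2$ after $t$ iterations, stopped at the end of the episode, is at most $o(\rho'^2)+C\sigma^2t$. Each episode therefore lasts at least $(\rho'/\sigma)^2/C$ iterations with conditional probability at least $1/2$. Since $(\rho'/\sigma)^2\le n\le T$, the expected number of episodes is at most $CT(\sigma/\rho')^2$.

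Multiplying the last two bounds, the expected fraction of iterations still to be accounted for is at most $C(\rho/\rho')^{2-q}\ln n\to0$. This completes the induction. $\square$
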